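# Tight Query Bounds for Guarantee Regions of Local Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

An anchor box is an axis-aligned region around a point of interest on which a local explanation agrees with the predictive model. Havasi, Parbhoo and Doshi-Velez showed that approximating the largest such box in $D$ dimensions takes on the order of $\binom{D}{\lfloor D/2\rfloor}$ model evaluations or more, provided the returned box must be perfectly pure. We raise this bound to $\lceil D/2\rceil^{D-1}$ at the same volume and approximation ratio. We then treat the case used in practice, where the returned box needs only a fixed purity such as 99%. Against the best pure box, we determine the number of evaluations for every volume $v$ and every approximation ratio, up to a factor polynomial in $D$ and $\ln\ln(1/v)$. Against the best box of a higher but imperfect purity, we determine it up to a further factor $\exp(O(\sqrt D))$. For volume $w^D$ with $w\le 1/2$, the latter cost grows like $(2+2\ln\frac1{2w})^D$, however poor an approximation one accepts.

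## 1 Introduction

A local surrogate model describes a complex model near one input (Ribeiro et al., 2016). Anyone who applies the surrogate elsewhere needs to know where it remains accurate. Havasi et al. (2024) answer this with an anchor box: one interval per feature, chosen so that the surrogate is faithful on a prescribed fraction of the box. This fraction is the *purity* of the box. Larger boxes are more useful, so the question is how many model evaluations it takes to find a nearly largest one.

Their Theorem 3.2 gives a lower bound of order $\binom{D}{\lfloor D/2\rfloor}$, and it leaves three matters open. It requires purity exactly 1, so it does not cover methods with statistical guarantees, including their own. It does not say how the cost depends on the volume or on the approximation ratio. It also has no matching upper bound.

In this work we address all three. Let the best box fill at least a fraction $v$ of the input space, and suppose we want at least $r$ times its volume. If the best box is pure and our output needs purity $\tau<1$, the optimal number of evaluations is

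$$
\frac1v\quad\text{for } v\ge 2^{-D},\qquad\qquad 2^D\left(1+\frac{\ln(2^{-D}/v)}{\ln(1/r)+\gamma}\right)^{D-1}\quad\text{for } v<2^{-D},
$$

up to a factor polynomial in $D$ and $\ln\ln(1/v)$. Here $\gamma=D+O(\sqrt D)$ is a Gamma quantile determined by $\tau$. If the best box is itself impure, the term $\ln(1/r)$ disappears, so approximation no longer lowers the exponential rate. We also give nearly matching bounds in the exact setting of the earlier construction.

## 2 Related Works

**Guarantee regions.** Ribeiro et al. (2018) introduced anchors, and Havasi et al. (2024) developed them for continuous features. The latter paper is the closest to ours, and its lower bound is the strongest we know of for this problem. It suggests without proof that purity below 1 is no easier. Dhurandhar et al. (2024) certify the largest cube centered at the input, which is a one-parameter search. Bhattacharjee and von Luxburg (2024) prove lower bounds for auditing explanations whose regions are supplied to the auditor. We study the search over all boxes containing the input.

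**Boolean certificates.** Blanc et al. (2022) study the query complexity of finding certificates. Gupta and Manoj (2022) show that finding a shortest certificate, of size $k$, for a monotone function of $n$ bits takes $\Omega(\binom nk)$ queries. Like Havasi et al., they plant one hidden solution next to a known background. We use this pattern too, with a continuum of overlapping solutions and a background that also excludes nearly pure boxes.

**Finding hidden boxes.** Locating a point of an unknown box is central to recovering rank one tensors (Novak and Rudolf, 2016; Krieg and Rudolf, 2019). Hiding one of $2^D$ orthants is a standard argument there, and we use it for $v\ge2^{-D}$. Our boxes contain a known point, which makes the cost far smaller than $1/v$ when $v$ is small.

**Tools from information and learning theory.** In logarithmic coordinates, a uniform point of a box with a vertex at the anchor is the opposite vertex plus exponential noise. Verdú (1996) showed that the additive exponential noise channel has capacity $\ln(1+\text{signal}/\text{noise})$, attained by mixing an atom at zero with an exponential distribution. That input inspired our Lemma A.2. Our main algorithm adapts the halving method (Angluin, 1988; Littlestone, 1988).

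## 3 Anchor Boxes with Optimal Query Cost

**Notation and Setting.** Let $D\ge2$. After shifting and scaling, the anchor point is $x^*=0$ and the input space $\mathcal X$ is an axis-aligned unit cube containing $0$. An *anchor box* is a closed axis-aligned box $A$ with $0\in A\subseteq\mathcal X$ and volume $|A|>0$. A Borel function $e:\mathcal X\to\{0,1\}$ indicates where the explanation is faithful. The purity of $A$ is

$$\operatorname{pur}(A)=|\{x\in A:e(x)=1\}|\,/\,|A|.$$

Let $V_\rho(e)$ be the largest volume of an anchor box with purity at least $\rho$. If such a box exists, the maximum is attained by compactness. We call $e$ *monotone* if $e(x)=1$ implies $e(\lambda_1x_1,\dots,\lambda_Dx_D)=1$ for all $\lambda\in[0,1]^D$.

Let $G$ be a sum of $D$ independent exponential variables of mean 1. For $0<p<1$, define $\gamma(p)$ by $\mathbb P(G\ge\gamma(p))=p$. Our bounds are stated in terms of

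$$
K_n(v,\Delta)=\begin{cases}1/v & \text{if } v\ge 2^{-D},\\[2pt] 2^D\left(1+\dfrac{\ln(2^{-D}/v)}{\Delta}\right)^{n} & \text{if } v<2^{-D}.\end{cases}
$$

We also write

$$a=\ln(1/r),\qquad \ell=D\ln\big(3+\ln(1/v)\big),\qquad C_D=3\sqrt D\,(D+1).$$

Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the purity levels.

### 3.1 The Computational Challenge: The Cost Grows with Both Dimension and Scale

A sampling test cannot resolve a purity threshold exactly. We therefore distinguish the purity $\rho$ of the benchmark from the purity $\tau$ required of the output.

**Definition 3.1 (Query cost).** For $v,r,\rho,\tau\in(0,1]$, let $Q_{\rho,\tau}(D,v,r)$ be the least $L\ge1$ with the following property. For every position of the anchor in the cube, some randomized adaptive algorithm evaluates $e$ at most $L$ times. Whenever $V_\rho(e)\ge v$, it returns with probability at least $2/3$ an anchor box $B$ satisfying

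$$\operatorname{pur}(B)\ge\tau\qquad\text{and}\qquad |B|\ge r\,V_\rho(e).$$

**Theorem 3.2.** *Let $v,r\in(0,1]$ and $0<\tau<1$.*

*(a) For every $0<\rho\le1$,*
$$Q_{\rho,\tau}(D,v,r)=\Omega\Big(D^{-12}\,K_{D-1}\big(v,\,a+\gamma(\tau)\big)\Big).$$
*This holds even if $e$ is monotone and $V_1(e)\ge v$.*

*(b) For every $0<\rho<1$,*
$$Q_{\rho,\tau}(D,v,r)=\Omega\Big(D^{-3}\,K_D\big(v,\,\gamma(1-\rho)\big)\Big).$$
*This holds even if every anchor box of purity at least $\tau$ is accepted, whatever its volume.*

*Proof:* See Appendix A.2.

For (a), we hide a box of random shape in a random orthant. The faithful background consists of points at which $\prod_d|x_d|$ is small. It covers the points that many of the possible hidden boxes share, so evaluating them reveals nothing.

A background present in every orthant would be too generous. The algorithm could reflect a small box into all orthants and gain a factor $2^D$ in volume. We therefore use only an inverse polynomial fraction of the orthants, chosen so that any box spread over many orthants mostly misses them.

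The instances of Havasi et al. are monotone, place the anchor in a corner of the cube, and have $\rho=\tau=1$. The next theorem covers that setting.

**Theorem 3.3.** *Let $\mathcal X=[0,1]^D$, $0<v,r<1$ and $z=\ln(1/v)/\ln(1/r)$. Let $Q^{\rm mon}$ be the query cost for $\rho=\tau=1$ and monotone $e$ on this cube. Then*

$$
\frac23\max\left\{z^{D-1},\frac{(1+z)^{D-1}}{C_D}\right\}-1\;\le\;Q^{\rm mon}\;\le\;O\Big((1+z)^{D-1}\ln^2\big(D(1+z)\big)\Big).
$$

*Proof:* See Appendix A.3.

Their hidden boxes have volume $v=r^{\lceil D/2\rceil}$, so $z=\lceil D/2\rceil$. At exactly their parameters, Theorem 3.3 replaces $\binom D{\lfloor D/2\rfloor}\le2^D$ by $\lceil D/2\rceil^{D-1}$. For $D=30$, these numbers are about $1.6\times10^8$ and $1.3\times10^{34}$.

### 3.2 An Elimination Algorithm that Matches the Lower Bound

**Theorem 3.4.** *Let $v,r\in(0,1]$. No monotonicity is assumed.*

*(a) For $0<\tau<1$,*
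$$Q_{1,\tau}(D,v,r)=O\Big(\ell^{9}\,K_{D-1}\big(v,\,a+\gamma(\tau)\big)\Big).$$

*(b) For $0<\tau<\rho<1$, a nonadaptive algorithm achieves*
$$Q_{\rho,\tau}(D,v,r)=O\Big(\ell^{3}\,K_D\big(v,\,\gamma(1-\tfrac{\rho-\tau}5)\big)\Big).$$

*Proof:* See Appendix A.4.

**Overview.** For (a), we maintain a finite list $\mathcal V$ of candidates for a pure box of volume at least $u$. Let $m(x)$ be the fraction of current candidates that contain $x$. Put

$$
\varepsilon=\frac{\tau(1-\tau)}D,\qquad \mu(u)=\frac{\varepsilon^2}{24\,C_D\,K_{D-1}(u,a+\gamma(\tau))},\tag{1}
$$

and call $x$ *heavy* if $m(x)\ge\mu(u)$. Lemma A.7 shows that some box of volume at least $ru$ always has a fraction $\tau+\varepsilon/4$ of heavy points. We sample from that box. Either it passes the test, or we find an unfaithful heavy point, which eliminates a fraction $\mu(u)$ of the candidates. An outer bisection selects $u$.

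> **Algorithm 1:** $\mathsf{Search}(u)$
>
> 1. Let $\mathcal V$ consist of the boxes of volume at least $u$ in the family $\mathcal A$ of Lemma A.6.
> 2. If $\mathcal V$ is empty, return *fail*.
> 3. Choose an anchor box $B$ with $|B|\ge ru$ in which at least a fraction $\tau+\varepsilon/4$ of the points are heavy.
> 4. Evaluate $e$ at $n$ independent uniform points of $B$.
> 5. If one of them is heavy and unfaithful, delete the candidates containing it and go to step 2. Otherwise return $B$.

**Why does an impure benchmark need another method?** If $\rho<1$, one unfaithful point no longer rules out a candidate. We instead sample from a set that contains most of every anchor box of a given volume. This one sample estimates the purities of all those boxes.

**Runtime complexity.** Our bounds count evaluations of $e$. We do not bound the computation between evaluations, which includes handling the candidate list.

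## 4 Results and Discussion

We now compare the lower and upper bounds. For $\rho=1$ they differ by a factor polynomial in $\ell$. For $\tau<\rho<1$ they involve different quantiles. Both quantiles are $D+O(\sqrt D)$, so by (3) below the additional gap is $\exp(O(\sqrt D))$.

**The base of the exponential is determined exactly.** Fix $0<\tau<\rho\le1$, $0<w<1$ and $\alpha\ge0$. Let $v=w^D$ and $r=\exp(-\alpha D)$. Theorems 3.2 and 3.4 give

$$
\lim_{D\to\infty}Q_{\rho,\tau}^{1/D}=\begin{cases}1/w & \text{if } w\ge\frac12,\\[2pt] 2+\dfrac{2}{1+\alpha}\ln\dfrac1{2w} & \text{if } w<\frac12,\ \rho=1,\\[8pt] 2+2\ln\dfrac1{2w} & \text{if } w<\frac12,\ \rho<1.\end{cases}
$$

| $w$ | $\rho<1$, any $\alpha$ | $\rho=1$, $\alpha=0$ | $\rho=1$, $\alpha=1$ | $\rho=1$, $\alpha=4$ |
|---|---|---|---|---|
| 0.5 | 2 | 2 | 2 | 2 |
| 0.1 | 5.22 | 5.22 | 3.61 | 2.64 |
| 0.01 | 9.82 | 9.82 | 5.91 | 3.56 |

*Table 1: The limit of $Q_{\rho,\tau}^{1/D}$. The earlier lower bound has base 2 and requires $\tau=1$.*

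**No bound depends on the dimension alone.** Fix $D$ and $r$, and let $v\to0$. Up to powers of $\ln\ln(1/v)$, the cost is $\ln^{D-1}(1/v)$ for $\tau<\rho=1$ and $\ln^D(1/v)$ for $\tau<\rho<1$. It is unbounded even with two features.

**A little impurity in the output can help greatly.** Take $v=r^{\lceil D/2\rceil}$ with fixed $1/4<r<1$. Exact purity costs $\exp(\Omega(D\ln D))$ evaluations by Theorem 3.3. Purity 0.99 costs only $r^{-D/2}$ times a polynomial, which is exponentially less than $\binom D{\lfloor D/2\rfloor}$. So the earlier bound does not extend to outputs of purity 0.99 at these parameters.

## 5 Conclusions

We determined how the cost of finding a large anchor box depends on dimension, volume and approximation ratio. With a pure benchmark, the bounds match up to polynomial factors. With an impure benchmark, they match in the exponential rate, and a factor $\exp(O(\sqrt D))$ remains. Our lower bounds also hold for $\tau=\rho<1$, where we claim no upper bound.

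## A Theoretical results

### A.1 Preliminaries

For $y\in[0,\infty)^D$, write $\|y\|=\sum_dy_d$. Inequalities between vectors are coordinatewise.

For an anchor box $A$ and $\sigma\in\{\pm1\}^D$, let $A_\sigma=\{x\in A:\sigma_dx_d\ge0\text{ for all }d\}$. The numbers $\pi_\sigma=|A_\sigma|/|A|$ form a product distribution. To sample uniformly from $A$, draw $\sigma\sim\pi$ and independent mean-one exponentials $E_1,\dots,E_D$. Then set $x_d=c_d\exp(-E_d)$, where $c$ is the vertex of $A_\sigma$ opposite $0$. With $G=\|E\|$,

$$\prod_d|x_d|=|A_\sigma|\exp(-G).\tag{2}$$

We will use the standard fact that $E/G$ is independent of $G$.

The function $K_n$ is nonincreasing in both arguments. For $n\le D$ and $\Delta\le\Delta'$,

$$K_n(v,\Delta)\le(\Delta'/\Delta)^D K_n(v,\Delta'),\qquad K_n(v/2,\Delta)\le2^{\max(1,D/\Delta)}K_n(v,\Delta).\tag{3}$$

The first inequality follows from the definition. The second holds because $\ln K_n$ is continuous in $\ln(1/v)$, with slope at most $\max(1,D/\Delta)$.

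**Lemma A.1.**

*(i) For fixed $p$, we have $\gamma(p)=D+O(\sqrt D)$ and $\gamma(p)=\Omega(D)$.*

*(ii) With $\gamma=\gamma(\tau)$ and $\varepsilon$ as in (1),*
$$\mathbb P\big(G\ge(1+\tfrac1D)\gamma\big)\le\tau-\varepsilon,\qquad \mathbb P\big(G\ge(1-\tfrac1D)\gamma\big)\ge\tau+\varepsilon.$$

*(iii) For $0<u\le1$ and $h>0$, the set $T(u,h)=\{x\in\mathcal X:\prod_d|x_d|\le u\exp(-h)\}$ has volume at most $uK_{D-1}(u,h)$.*

*Proof.* (i) The mean and variance of $G$ are both $D$, so Chebyshev's inequality gives the first claim. The second follows because $\gamma(p)>0$ for every $D$.

(ii) The density $f(s)=s^{D-1}\exp(-s)/(D-1)!$ is log-concave, and hence so is its tail function. Thus $-\ln\mathbb P(G\ge s)$ is convex and vanishes at $0$. The two probabilities are therefore at most $\tau^{1+1/D}$ and at least $\tau^{1-1/D}$, respectively. Now use $\tau^{1/D}\le1-(1-\tau)/D$, which also gives $\tau^{-1/D}\ge1+(1-\tau)/D$.

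(iii) If $u\ge2^{-D}$, the bound equals 1. Otherwise let $b=\ln(2^{-D}/u)$. For uniform $x\in\mathcal X$ we have $\mathbb P(|x_d|\le s)\le2s$. So the independent variables $\ln(1/(2|x_d|))$ are stochastically dominated by mean-one exponentials. Hence

$$|T(u,h)|\le\mathbb P(G\ge b+h)=\int_h^\infty f(s)\exp(-b)(1+b/s)^{D-1}\,ds\le2^Du\,(1+b/h)^{D-1}.\qquad\square$$

The next lemma is used in both the lower and the upper bounds.

**Lemma A.2.** *For $s\ge0$ and $\Delta>0$, there is a distribution $\nu_{s,\Delta}$ on $\{t\ge0:\|t\|=s\}$ such that every $y\ge0$ with $\|y\|\le s+\Delta$ satisfies*

$$\mathbb P_{t\sim\nu_{s,\Delta}}(t\le y)\le C_D\,(1+s/\Delta)^{-(D-1)}.$$

*Proof.* Put $z=s/\Delta$. Let $k\in\{0,\dots,D\}$ be the least maximizer of $\binom Dkz^k$, so that

$$\binom Dkz^k\ge\frac{(1+z)^D}{D+1}.\tag{4}$$

If $k=0$, the claimed bound exceeds 1 and we take $t=(s,0,\dots,0)$. Otherwise choose a uniformly random set $S$ of $k$ coordinates. Let $t$ be uniform on the simplex of nonnegative vectors supported on $S$ with sum $s$.

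Let $p(u)=\mathbb P((u/s)t\le y)$, which is nonincreasing in $u$. For $\kappa>0$, expand the product below and keep only the terms containing exactly $k$ integrals:

$$
\exp(\kappa\|y\|)=\prod_d\Big(1+\int_0^{y_d}\kappa\exp(\kappa\xi)\,d\xi\Big)\ge\binom Dk\kappa^k\int_0^\infty\frac{u^{k-1}\exp(\kappa u)}{(k-1)!}\,p(u)\,du .
$$

The derivative of $u^k\exp(\kappa u)$ is $(k+\kappa u)u^{k-1}\exp(\kappa u)$. It follows that

$$\int_0^su^{k-1}\exp(\kappa u)\,du\ge \frac{s^k\exp(\kappa s)}{k+\kappa s}.$$

Since $p(u)\ge p(s)$ on $[0,s]$ and $\|y\|\le s+\Delta$, we obtain

$$\exp(\kappa\Delta)\ge\binom Dk\frac{(\kappa s)^k}{(k-1)!\,(k+\kappa s)}\,p(s).$$

Taking $\kappa=k/\Delta$ gives

$$p(s)\le\frac{k!\exp(k)}{k^k}\cdot\frac{1+z}{\binom Dkz^k}.$$

Stirling's bound $k!\le3\sqrt k\,k^k\exp(-k)$ and (4) complete the proof. $\square$

### A.2 Lower bounds

**Lemma A.3.** *Let $F\subseteq\mathcal X$, $u\ge0$ and $0<\eta\le1$. Suppose that $|B\cap F|\le(\tau-\eta)|B|$ for all anchor boxes with $|B|\ge u$. Let $P$ be a random set with $\mathbb P(x\in P)\le\mu$ for every $x\notin F$. Suppose an algorithm makes at most $L\ge1$ evaluations of $e=\mathbf 1_{F\cup P}$, and with probability at least $2/3$ returns a box of volume at least $u$ and purity at least $\tau$. Then $L\ge\eta/(3\mu)$.*

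*Proof.* Fix the algorithm's random choices and run it on $\mathbf 1_F$. This determines at most $L$ points and an output $B$, none of which depend on $P$. With probability at least $1-L\mu$, none of the points lies in $P\setminus F$, and the run on $e$ then also outputs $B$.

For $B$ to be acceptable, we need $|B\cap(P\setminus F)|\ge\eta|B|$. The left side has expectation at most $\mu|B|$, so this event has probability at most $\mu/\eta$. Averaging over the random choices gives $2/3\le(L+1/\eta)\mu\le2L\mu/\eta$. $\square$

We select the orthants by the usual probabilistic construction of an extractor for a small family of distributions.

**Lemma A.4.** *Let $J\ge1$ be an integer and $M=2D^2J^2$. There is a set $\mathcal C\subseteq\{\pm1\}^D$ with $|\mathcal C|\ge2^D/J$ such that every product distribution $\pi$ on $\{\pm1\}^D$ satisfies*

$$\sum_{\sigma\in\mathcal C}\min(\pi_\sigma,1/M)\le4/J.$$

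*Proof.* Give each $\sigma$ one of $J$ colors, independently and uniformly. Fix a color and a distribution $\pi$. Let $Y$ be the sum of $\min(M\pi_\sigma,1)$ over that color class. Since $\exp(\xi)\le1+2\xi$ on $[0,1]$, we have $\mathbb E\exp(Y)\le\exp(2M/J)$. Thus

$$\mathbb P(Y>3M/J)\le\exp(-M/J)=\exp(-2D^2J).$$

There are $(DJ+1)^D$ product distributions whose marginal probabilities are multiples of $1/(DJ)$. Also $J(DJ+1)^D<\exp(2D^2J)$. Hence some coloring has $Y\le3M/J$ for all colors and all these distributions. Let $\mathcal C$ be its largest color class.

Rounding the marginals of any product distribution to this grid moves it by at most $1/J$ in $\ell_1$. This changes the sum in the statement by at most $1/J$. $\square$

For the rest of this subsection, take $\mathcal X=[-\frac12,\frac12]^D$. Let $Z$ be the null set of points with a zero coordinate. For $x\notin Z$, put $y(x)_d=\ln(1/(2|x_d|))\ge0$.

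For $t\ge0$, let $A(\sigma,t)$ be the box with opposite vertices $0$ and $(\sigma_d\exp(-t_d)/2)_d$. Its volume is $2^{-D}\exp(-\|t\|)$. It contains $x\notin Z$ exactly when $\operatorname{sign}x=\sigma$ and $t\le y(x)$.

**Lemma A.5.** *Let $v<2^{-D}$, $b=\ln(2^{-D}/v)$ and $J=\lceil8/\varepsilon\rceil$. Take $M$ and $\mathcal C$ from Lemma A.4, and put*

$$\Delta=a+(1+\tfrac1D)\gamma(\tau)+\ln M,\qquad F=Z\cup\{x\notin Z:\operatorname{sign}x\in\mathcal C,\ \|y(x)\|\ge b+\Delta\}.$$

*Then every anchor box with $|B|\ge rv$ satisfies $|B\cap F|\le(\tau-\varepsilon/2)|B|$.*

*Proof.* Let $\pi_\sigma=|B_\sigma|/|B|$. Orthants outside $\mathcal C$ contribute nothing to $|B\cap F|/|B|$. Those in $\mathcal C$ with $\pi_\sigma<1/M$ contribute at most $4/J\le\varepsilon/2$ in total.

If $\pi_\sigma\ge1/M$, then $|B_\sigma|\ge rv/M$. By (2), a uniform point of $B_\sigma$ has $\|y(x)\|\le b+a+\ln M+G$. Apart from a null set, it lies in $F$ only if $G\ge(1+1/D)\gamma(\tau)$. By Lemma A.1(ii), this has probability at most $\tau-\varepsilon$. Adding the contributions proves the claim. $\square$

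**Proof of Theorem 3.2.**

*Both parts, for $v\ge2^{-D}$.* Put $k=\lfloor\log_2(1/v)\rfloor\le D$. Let $F=Z$, and let $P=\{x\in\mathcal X:\sigma_dx_d\ge0\text{ for }d\le k\}$ with uniformly random signs. Then $\mathbf 1_{F\cup P}$ is monotone, and $P$ is a pure box of volume $2^{-k}\ge v$. Lemma A.3 with $u=0$, $\eta=\tau$ and $\mu=2^{-k}\le2v$ gives $L\ge\tau/(6v)$.

From now on, $v<2^{-D}$ and $b=\ln(2^{-D}/v)$.

*Part (a).* Take $F$ and $\Delta$ from Lemma A.5. Let $P=A(\sigma,t)$, where $\sigma$ is uniform in $\mathcal C$ and $t\sim\nu_{b,\Delta}$ is independent of $\sigma$. The function $\mathbf 1_{F\cup P}$ is monotone, and $P$ is a pure box of volume $v$. So a correct output has volume at least $rv$.

A point $x\notin F$ can lie in $P$ only if $\operatorname{sign}x\in\mathcal C$, and in that case $\|y(x)\|<b+\Delta$. Lemma A.2 gives

$$\mathbb P(x\in P)\le\frac J{2^D}\,C_D(1+b/\Delta)^{-(D-1)}=\frac{JC_D}{K_{D-1}(v,\Delta)}.$$

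Lemma A.3 with $u=rv$ and $\eta=\varepsilon/2$ now yields

$$L\ge\frac{\varepsilon K_{D-1}(v,\Delta)}{6JC_D}=\Omega\big(D^{-7/2}K_{D-1}(v,\Delta)\big).$$

It remains to replace $\Delta$ by $a+\gamma$, where $\gamma=\gamma(\tau)$. We have

$$\Big(\frac\Delta{a+\gamma}\Big)^D\le\Big(1+\frac1D+\frac{\ln M}\gamma\Big)^D\le3M^{D/\gamma}=O(D^8),$$

because $M=O(D^4)$ and $D/\gamma\le2$ for all but finitely many $D$. Part (a) follows from (3).

*Part (b).* Let $h=\gamma(1-\rho)$, so that $\mathbb P(G\le h)=\rho$. Draw $s\in[0,b]$ with

$$\mathbb P(s\le\xi)=\Big(\frac{h+\xi}{h+b}\Big)^D\qquad(0\le\xi\le b).$$

Draw $t\sim\nu_{s,h}$ and an independent uniform $\sigma\in\{\pm1\}^D$. Put

$$F=Z,\qquad P=\{x\in A(\sigma,t)\setminus Z:\|y(x)\|\le s+h\}.$$

The box $A(\sigma,t)$ has volume at least $v$, and by (2) its purity is $\rho$.

Fix $x\notin Z$ and write $y=y(x)$. The event $x\in P$ requires $\operatorname{sign}x=\sigma$, $t\le y$ and $s\in[\|y\|-h,\|y\|]$. The law of $s$ has an atom of mass $(1+b/h)^{-D}$ at $0$. On $(0,b]$ its density is

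$$\frac Dh(1+s/h)^{D-1}(1+b/h)^{-D}.$$

Lemma A.2 cancels the factor $(1+s/h)^{D-1}$. Integrating over an interval of length $h$ gives

$$\mathbb P(x\in P)\le2^{-D}(1+DC_D)(1+b/h)^{-D}=\frac{1+DC_D}{K_D(v,h)}.$$

Lemma A.3 with $u=0$ and $\eta=\tau$ completes the proof. $\square$

### A.3 Exact purity

**Proof of Theorem 3.3.** Write points with positive coordinates as $x_d=\exp(-y_d)$, and put $b=\ln(1/v)$.

*Lower bound.* Fix $a'>a$. Let $F=\{x:\prod_dx_d\le v\exp(-a')\}$ and $P=\prod_d[0,\exp(-t_d)]$, where $t\ge0$ is random with $\|t\|=b$. Then $\mathbf 1_{F\cup P}$ is monotone and $|P|=v$.

A point $x\notin F$ has $\|y\|<b+a'$, and it lies in $P$ exactly when $t\le y$. We consider two laws for $t$.

- If $t\sim\nu_{b,a'}$, the probability is at most $C_D(1+b/a')^{-(D-1)}$.
- If $t$ is uniform on its simplex, the probability is at most $(a'/b)^{D-1}$. Indeed, $t\le y$ places $y-t$ in the simplex of nonnegative vectors with sum $\|y\|-b<a'$.

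Use the law with the smaller bound, and call that bound $\mu$.

Since $F\cup P$ is closed, a box $[0,c]$ of purity 1 is contained in it. If that box has volume at least $rv$, then $c\notin F$, and so $c\in P\setminus F$. Treat $c$ as one extra evaluation. Until an evaluation falls in $P\setminus F$, the run agrees with the run on $\mathbf 1_F$. Hence $2/3\le(L+1)\mu$. Now let $a'\downarrow a$.

*Upper bound.* Let $\prod_d[0,\exp(-t_d)]$ be an optimal box, and put $b^*=\|t\|\le b$. By monotonicity, all its interior points are faithful.

Use the levels $s_j=ja/D$ for $1\le j\le N=\lceil D(1+z)\rceil$. To test a level $s$, evaluate $n$ independent points with $y$ uniform on $\{y\ge0:\|y\|=s\}$. The test succeeds if one of them is faithful. If $s\ge b^*+(1-1/D)a$, each point is interior to the optimal box with probability

$$(1-b^*/s)^{D-1}\ge\Big(\frac{1-1/D}{1+z}\Big)^{D-1}\ge\tfrac13(1+z)^{-(D-1)}.$$

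Bisection makes $O(\ln N)$ tests. For a suitable $n=O((1+z)^{D-1}\ln N)$, with probability at least $2/3$ all tested levels of this kind succeed. These include $s_N$.

We then obtain a successful level $j$ such that either $j=1$ or level $j-1$ failed. In both cases $s_j\le b^*+a$. The faithful point $x$ found at level $j$ spans a pure box $[0,x]$ of volume $\exp(-s_j)\ge rV_1(e)$. $\square$

### A.4 Upper bounds

**Lemma A.6.** *Let $0<\eta<1$. There is a family $\mathcal A$ of anchor boxes, each of volume at least $(1-\eta)v$, with $\ln|\mathcal A|=O(\ell+D\ln(D/\eta))$. Every anchor box $A$ with $|A|\ge v$ contains a member of volume at least $(1-\eta)|A|$.*

*Proof.* Put $q=\lceil4D/\eta\rceil$. Each side $I$ of $A$ satisfies $2^{-j-1}<|I|\le2^{-j}$ for an integer $0\le j\le\log_2(1/v)$. Round both endpoints toward $0$ to multiples of $2^{-j}/q$. The side loses at most $4|I|/q\le\eta|I|/D$, so the box keeps a fraction $1-\eta$ of its volume. There are at most $(1+\log_2(1/v))(q+1)^2$ outcomes per side. Let $\mathcal A$ be the set of rounded boxes. $\square$

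We undo rounding losses by *enlargement*. For $0<\theta\le1$, an anchor box $B$ can be grown continuously inside $\mathcal X$ to volume $\min(1,|B|/\theta)$. Its purity is then at least $\theta\operatorname{pur}(B)\ge\operatorname{pur}(B)-(1-\theta)$.

**Lemma A.7.** *Let $\mathcal V$ be a finite nonempty list of anchor boxes of volume at least $u$, and let $m(x)$ be the fraction of them that contain $x$. There is an anchor box $B$ with $|B|\ge ru$ on which $m\ge\mu(u)$ holds for at least a fraction $\tau+\varepsilon/4$ of the volume.*

*Proof.* Write $\gamma=\gamma(\tau)$, $\mu=\mu(u)$ and $K=K_{D-1}(u,a+\gamma)$. Shrinking boxes toward $0$ can only decrease $m$, so we may assume that they all have volume exactly $u$. Let $A$ be uniform in $\mathcal V$.

We construct a random box $B$ with $|B|\ge ru$ and a uniform point $X\in B$ such that $\mathbb P(m(X)\ge\mu)\ge\tau+\varepsilon/4$. Averaging over $B$ then proves the lemma.

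If $u\ge2^{-D}$, take $B=A$. Then $X$ has density $m/u$, so $\mathbb P(m(X)<\mu)\le\mu/u=\mu K\le\varepsilon/4$. This suffices because $\varepsilon\le1-\tau$.

Otherwise put $b=\ln(2^{-D}/u)$. Draw $t\sim\nu_{a,\gamma}$ independently of $A$, and let

$$B=\{(\exp(-t_d)x_d)_d:x\in A\}.$$

Then $|B|=ru$. We can sample $X$ as $X_d=c_d\exp(-t_d-E_d)$. Here $\sigma$ has probability $|A_\sigma|/|A|$, and $c$ is the vertex of $A_\sigma$ opposite $0$. Let $G=\|E\|$.

Set $\gamma_0=(1-1/D)\gamma$ and $\gamma_1=\gamma(\tau+\varepsilon/2)$. By Lemma A.1(ii), we have $\gamma_0<\gamma_1<\gamma$, and the event $W=\{\gamma_0\le G\le\gamma_1\}$ has probability at least $\varepsilon/2$.

*Step 1: the event $W$.* Condition on $A$. For $x\in A$ with nonzero coordinates, let $y_d=\ln(c_d/x_d)\ge0$, where $c$ is the vertex of $A$ in the orthant of $x$. The density of $X$ at $x$ is $\mathbb P(t\le y)/(ru)$, and $X=x$ forces $G=\|y\|-a$.

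On $W$ we have $\|y\|\le a+\gamma$, so Lemma A.2 bounds this density by

$$H=\frac{C_D}{ru}(1+a/\gamma)^{-(D-1)}.$$

On $W$ we also have $X\in T(ru,\gamma_0)$, by (2). Averaging over $A$ and applying Lemma A.1(iii) gives

$$
\mathbb P\big(m(X)<\mu,\,W\big)\le H\int_{T(ru,\gamma_0)}m(x)\mathbf 1\{m(x)<\mu\}\,dx\le\mu\,C_D\,2^D\left(\frac{1+(a+b)/\gamma_0}{1+a/\gamma}\right)^{D-1}.
$$

The last fraction is at most $\frac{\gamma}{\gamma_0}\big(1+\frac b{a+\gamma}\big)$, and $(\gamma/\gamma_0)^{D-1}\le3$. So the probability is at most $3\mu C_DK=\varepsilon^2/8$. Therefore

$$\mathbb P(m(X)<\mu\mid W)\le\varepsilon/4.$$

*Step 2: larger values of $G$.* The variable $G$ is independent of $(A,t,\sigma,E/G)$. With these held fixed, increasing $G$ moves each coordinate of $X$ toward $0$. Every candidate contains $0$, so $m(X)$ cannot decrease. It follows that

$$\mathbb P(m(X)<\mu\mid G\ge\gamma_1)\le\mathbb P(m(X)<\mu\mid W)\le\varepsilon/4.$$

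Hence $\mathbb P(m(X)\ge\mu)\ge(\tau+\varepsilon/2)(1-\varepsilon/4)\ge\tau+\varepsilon/4$. $\square$

**Proof of Theorem 3.4(a).** Take $\mathcal A$ from Lemma A.6 with $\eta=\varepsilon/16$, so that $\ln|\mathcal A|=O(\ell^2)$. Lemma A.7 shows that step 3 of Algorithm 1 is always possible. The algorithm has three properties.

1. It makes at most $1+\ln|\mathcal A|/\mu(u)$ rounds of sampling, since each deletion removes at least a fraction $\mu(u)$ of $\mathcal V$.
2. If $u\le(1-\eta)V_1(e)$, it almost surely does not fail. The initial list contains a box of purity 1, and the samples almost surely avoid the null set of unfaithful points in that box.
3. In any one round, it returns a box of purity below $\tau+\varepsilon/8$ with probability at most $\exp(-\varepsilon n/8)$. In such a box, more than a fraction $\varepsilon/8$ of the points are both heavy and unfaithful.

Let $u_j=(1-\eta)^j$ for $0\le j\le N$, where $N$ is least with $u_N\le(1-\eta)v$. By property 2, $\mathsf{Search}(u_N)$ returns a box. Bisection uses $O(\ln(N+1))=O(\ell)$ calls. It finds an index $j$ such that $\mathsf{Search}(u_j)$ returned a box $B$, and either $j=0$ or $\mathsf{Search}(u_{j-1})$ failed. Property 2 then gives

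$$|B|\ge ru_j\ge r(1-\eta)^2V_1(e).$$

Write $K=K_{D-1}(v,a+\gamma(\tau))$. Since $u_N\ge v/2$, property 1 and (3) bound the total number of rounds by

$$R=O(\ell\cdot\ell^2\cdot\varepsilon^{-2}C_DK)=O(\ell^7K).$$

Choose $n=\lceil8\varepsilon^{-1}\ln(3R)\rceil$. This is $O(\ell^2)$ because $\ln K=O(\ell)$. By property 3, with probability at least $2/3$ every returned box has purity at least $\tau+\varepsilon/8$.

Enlarge $B$ with $\theta=(1-\eta)^2$. The result has volume at least $rV_1(e)$ and purity at least $\tau+\varepsilon/8-2\eta=\tau$. The number of evaluations is at most $Rn=O(\ell^9K)$. $\square$

**Proof of Theorem 3.4(b).** It suffices to treat $r=1$. Put $\eta=(\rho-\tau)/5$ and $h=\gamma(1-\eta)$, and take $\mathcal A$ from Lemma A.6. For each integer $0\le j\le\log_2(2/v)$, evaluate $e$ at $n$ independent uniform points $x_{j,1},\dots,x_{j,n}$ of $T_j=T(2^{-j},h)$.

For $A\in\mathcal A$ with $2^{-j-1}<|A|\le2^{-j}$, define

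$$\hat p(A)=\frac1n\sum_{i=1}^n\frac{|T_j|}{|A|}\,\mathbf 1\{x_{j,i}\in A\}\,e(x_{j,i}).$$

By (2), at least a fraction $1-\eta$ of $A$ lies in $T_j$. Hence

$$\operatorname{pur}(A)-\eta\le\mathbb E\,\hat p(A)\le\operatorname{pur}(A).$$

Put $K'=K_{D-1}(v/2,h)$. By Lemma A.1(iii), each summand lies in $[0,2K']$. Its mean is at most 1, so its variance is at most $2K'$. Bernstein's inequality gives

$$\mathbb P\big(|\hat p(A)-\mathbb E\,\hat p(A)|>\eta\big)\le2\exp\big(-n\eta^2/(6K')\big).$$

Take $n=\lceil6K'\eta^{-2}\ln(6|\mathcal A|)\rceil$. With probability at least $2/3$, all the estimates are within $\eta$ of their means. Assume this from now on.

An optimal box contains a member $A'\in\mathcal A$ with $|A'|\ge(1-\eta)V_\rho(e)$. This member has purity at least $\rho-\eta$, so $\hat p(A')\ge\rho-3\eta$. Select the largest member $B$ with $\hat p(B)\ge\rho-3\eta$. Then

$$|B|\ge(1-\eta)V_\rho(e),\qquad \operatorname{pur}(B)\ge\rho-4\eta.$$

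Enlarging $B$ with $\theta=1-\eta$ gives volume at least $V_\rho(e)$ and purity at least $\rho-5\eta=\tau$.

The number of evaluations is $O\big((1+\ln(1/v))\,\ell^2K'\big)$. Since $h=\Theta(D)$, the definition of $K_n$ and (3) give $(1+\ln(1/v))K'=O(D\,K_D(v,h))$. The total is therefore $O(\ell^3K_D(v,h))$. $\square$
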